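# ТОЧНЫЙ ПОРОГ π/8 ДЛЯ ПОДЗАДАЧИ ℓ₃-КУБИЧЕСКОЙ РЕГУЛЯРИЗАЦИИ

Claude

*Autonomous unpublished manuscript*

Рассматривается невыпуклая подзадача ℓ₃-кубической регуляризации, в которой гессиан доступен только через умножение на векторы. Любая фиксированная доля наибольшего убывания модели, меньшая π/8, достигается рандомизированным алгоритмом с аддитивной погрешностью δ за $\sqrt K\,\mathrm{polylog}(nK)$ умножений; параметр $K$ определён в (2). Для доли, большей π/8, требуется $\Omega(n)$ умножений даже при ограниченном $K$.

**Ключевые слова:** кубическая регуляризация; норма ℓ₃; оракульная сложность.

# THE SHARP THRESHOLD π/8 FOR THE ℓ₃-CUBIC REGULARIZATION SUBPROBLEM

We determine how well the nonconvex model $g^\top s+\frac12s^\top Hs+\frac\omega6\|s\|_3^3$ on $\mathbb R^n$ can be minimized from Hessian-vector products. Let $L$ bound the $\ell_3\to\ell_{3/2}$ norm of $H$, let $\delta$ be an additive tolerance, and put $K=1+L(\omega^2\delta)^{-1/3}$. For each fixed $\alpha<\pi/8$, a randomized algorithm built from 3-thresholding steps obtains the fraction $\alpha$ of the globally optimal decrease, up to $\delta$, with $\sqrt K\,\mathrm{polylog}(nK)$ products. For each $\alpha>\pi/8$, every randomized algorithm needs $\Omega(n)$ products, even with bounded $K$ and unlimited computation. The factor $\sqrt K$ is necessary when $n\ge K^3$. The same solver finds approximate second-order stationary points, with curvature measured in $\ell_3$ or any 2-smooth norm, for functions that are bounded below and have Lipschitz gradient and Hessian in that norm. The number of gradients used depends only polylogarithmically on $n$.

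**Keywords:** Cubic regularization; ℓ₃ norm; Oracle complexity; Negative curvature.

## 1. Introduction

Cubic regularization [2, 3] computes each step from the second-order Taylor expansion of the objective plus a multiple of $\|s\|_2^3$. To obtain cheaper subproblems, Pang Tai and Bo Yu [1] proposed the model

$$C(s)=g^\top s+\tfrac12s^\top Hs+\tfrac\omega6\|s\|_3^3,\qquad C^*=\min_{s\in\mathbb R^n}C(s)\le0, \tag{1}$$

where $H$ is symmetric and $\omega>0$. They proved an $O(\varepsilon^{-2})$ iteration bound from a Cauchy-point condition. They also derived a coordinatewise 3-thresholding iteration from the stationarity equation of (1). For indefinite $H$, neither result compares the computed step with a global minimizer.

We ask how many products $v\mapsto Hv$ are needed to find $s$ with

$$C(s)\le\alpha C^*+\delta,\qquad\text{in terms of}\quad K=1+\frac{L}{(\omega^2\delta)^{1/3}},\quad L\ge\|H\|_{3\to3/2}. \tag{2}$$

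For the Euclidean model, the randomized Krylov bounds of Carmon and Duchi [4] give every fixed $\alpha<1$ with $\sqrt K$ products, up to logarithms. We show that the separable model has the same cost for $\alpha<\pi/8$. Above $\pi/8$, the cost jumps to a constant fraction of the $n$ products that would reveal the whole Hessian.

The closest earlier work concerns the $L_p$ Grothendieck problem [6, 7], which corresponds to $g=0$ with $H$ given explicitly. There, a semidefinite relaxation with Gaussian rounding approximates $\max_{\|u\|_3\le1}(-u^\top Hu)$ within the factor $(8/\pi)^{1/3}$, and a better factor is NP-hard [7]. The constant and the rounding used below come from that work. It does not determine the number of products on either side of the threshold. Fast methods for related semidefinite programs include [8], whose cost grows as the power $3.5$ of the inverse accuracy, and [9], which recovers structured preconditioners for positive semidefinite matrices.

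Gratton and Toint [5] bounded the number of derivative evaluations for regularization methods in general norms. In the Euclidean norm, second-order stationary points can be found with $\tilde O(\varepsilon^{-7/4})$ gradients and Hessian-vector products [10, 11], and the exponent is optimal for gradient methods [12, 13]. Converting a Euclidean curvature bound to $\ell_3$ loses a factor $n^{1/3}$, which our method avoids.

Our main tool finds either negative curvature or a small matrix that convexifies $H$. The existence of such a matrix is a factorization statement in the spirit of Kwapień [14]. Homotopy and trace potentials are familiar from [9], and the $O(1/m)$ loss of a rank-$m$ relaxation appears in [15]. The new step is to solve a convex subproblem with a Gaussian linear term and add the Hessian of the regularizer at its solution to the current matrix. Our lower bounds use the negatively spiked Wishart model of [16], truncated likelihood ratios as in [17], and Gaussian conditioning as in [18].

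Section 2 states the results. Section 3 gives the subproblem algorithm and proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. The regularization method and its complexity

We use exact real arithmetic. The Euclidean or Frobenius norm is $|\cdot|$, and we write $\langle U,V\rangle=\operatorname{tr}U^\top V$ and $|U|_Q^2=\langle U,QU\rangle$. Given a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$, we put $\|H\|=\max_{\|u\|\le1}\|Hu\|_*$. An algorithm for (2) knows $g,\omega,L,\delta$ and accesses $H$ only through products.

**Theorem 1:** Let $\gamma,\nu\in(0,1/4)$. With probability at least $1-\nu$, a randomized algorithm achieves (2) with $\alpha=\pi/8-\gamma$ using

$$O\Big(\gamma^{-9}\sqrt K\,\log^6\frac{nK}{\gamma\nu}\Big)$$

products. The remaining work is a comparable number of vector operations and 3-thresholding steps (6) on arrays of size $n\times O(1/\gamma)$.

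Neither the constant $\pi/8$ nor the factor $\sqrt K$ can be improved.

**Theorem 2:** Consider arbitrary adaptive randomized algorithms, with unlimited computation.

(a) For every $\alpha\in(\pi/8,1]$ there are $c,K_0>0$ with the following property. Any algorithm limited to $cn$ products achieves (2) with probability $o(1)$, as $n\to\infty$, on some instance with $g=0$ and $K\le K_0$.

(b) For every $\alpha\in(0,1]$ there is $c>0$ with the following property. If $n\ge K_0^3$, any algorithm limited to $c\sqrt{K_0}$ products achieves (2) with probability $o(1)$, as $K_0\to\infty$, on some instance with $g=0$ and $K\le K_0$.

The solver behind Theorem 1 also gives a minimization method in other norms. Call a norm *$\beta$-smooth* if the gradient of $\frac12\|\cdot\|^2$ is $\beta$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. For $2\le p<\infty$, the $\ell_p$ and Schatten-$p$ norms are $(p-1)$-smooth [19]. The maximum and spectral norms are therefore within a constant factor of $O(\log n)$-smooth norms. Assume that for all $x,y$,

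$$\|\nabla^2f(x)\|\le L_1,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|,\qquad f(x^0)-\inf f\le\Delta. \tag{3}$$

> **Algorithm 1.** Input: $x=x^0$ and tolerances $\varepsilon,\varepsilon_H>0$. Set
> $$\tau=\min\Big\{L_1,\ \sqrt{L_2\varepsilon/(18\beta)},\ \varepsilon_H/(4\beta)\Big\},\qquad r=\tau/L_2,\qquad K=L_1/\tau.$$
> Repeat, with $g=\nabla f(x)$ and $H=\nabla^2f(x)$:
>
> 1. Apply Theorem 4 below to $H/\tau$, with $m=1$ and $\gamma=1/20$.
> 2. If it returns a vector $u$, take the step $s=\pm ru/\|u\|$ with $g^\top s\le0$.
> 3. If it returns a matrix $M$, compute $\tilde s$ within $\|\cdot\|$-distance $r/(50\beta K)$ of the minimizer of $g^\top s+\frac12s^\top(H+2\tau M)s+\frac{L_2}6\|s\|^3$. Take the step $\tilde s$. If $\|\tilde s\|\le2r$, return the new point.

*Fig. 1. Cubic regularization with a curvature certificate.*

**Theorem 3:** Let the norm be $\beta$-smooth and let (3) hold. With probability at least $1-\nu$, Algorithm 1 returns $x$ with

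$$\|\nabla f(x)\|_*\le\varepsilon,\qquad u^\top\nabla^2f(x)u\ge-\varepsilon_H\|u\|^2\quad\text{for all }u.$$

It uses $N\sqrt K\,\mathrm{polylog}(2n\beta KN/\nu)$ gradient evaluations, where $N=1+4\Delta L_2^2/\tau^3$. For $\varepsilon_H=\sqrt{\beta L_2\varepsilon}$ and small $\varepsilon$, this is $\tilde O(\beta^{7/4}\Delta L_1^{1/2}L_2^{1/4}\varepsilon^{-7/4})$.

For a general norm, Theorem 3 counts gradient evaluations only. For $\ell_3$ we have $\beta=2$, the matrix $M$ is diagonal, and all inner problems are solved by 3-thresholding.

## 3. The algorithm for solving the subproblems

### Regularizers

Fix $m\ge1$ and a closed convex set $\mathcal B$ of $n\times n$ matrices $0\preceq M\preceq I$ that contains $0$ and $I/n$. For $U\in\mathbb R^{n\times m}$ define the norm

$$\|U\|_{\mathcal B}^2=\max_{M\in\mathcal B}\langle U,MU\rangle\le|U|^2.$$

A Hessian $S$ on $\mathbb R^{n\times m}$ has $n\times n$ blocks $S_{ab}$ indexed by pairs of columns. Write $\bar S=\frac1m\sum_aS_{aa}$. For $\beta\ge1$, a *$\beta$-regularizer* is an even convex $C^2$ function $\phi$, together with a map $B$, such that

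$$\begin{gathered}\langle\nabla\phi(U),U\rangle\ge\|U\|_{\mathcal B}^2-1,\qquad\overline{\nabla^2\phi(U)}\preceq B(U)\in\beta\mathcal B,\\ B(U)\preceq B(V)+4\beta^2n|U-V|\,I.\end{gathered} \tag{4}$$

*Example A (the $\ell_3$ norm).* Let $\mathcal B=\{\operatorname{diag}d:d\ge0,\ \|d\|_3\le1\}$. Then $\|U\|_{\mathcal B}^3=\sum_i|U_i|^3$, where $U_i$ are the rows. Put $\varrho=(1+\sum_i|U_i|^3)^{1/3}$ and $\phi=\varrho^2/2$. We have $\langle\nabla\phi,U\rangle=\varrho^2-1/\varrho$, which gives the first condition.

Since $t\mapsto t^{2/3}$ is concave, $\nabla^2\phi$ is dominated by the operator that acts on row $i$ as $\varrho^{-1}(|U_i|I_m+U_iU_i^\top/|U_i|)$, read as zero when $U_i=0$. Also, $|U_i|/\varrho$ is 2-Lipschitz in $U$. Hence (4) holds with

$$\beta=1+1/m,\qquad B(U)=\beta\operatorname{diag}(|U_i|/\varrho).$$

*Example B (a $\beta$-smooth norm).* By John's theorem, choose coordinates with $|u|/\sqrt n\le\|u\|\le|u|$. Take $m=1$ and $\mathcal B=\{M\succeq0:\|M\|\le1\}$, so that $\|u\|_{\mathcal B}=\|u\|$. Let $\psi=\frac12\|\cdot\|^2$, $\phi(u)=\mathbb E\psi(u+z)$ with $z\sim\mathcal N(0,I/(\beta n))$, and $B=\nabla^2\phi$. Then

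$$\nabla\phi(u)^\top u=\mathbb E\|u+z\|^2-\mathbb E(\nabla\psi(u+z)-\nabla\psi(u))^\top z\ge\|u\|^2-1.$$

Almost everywhere $\nabla^2\psi\in\beta\mathcal B$, so $B(u)\in\beta\mathcal B$. The total variation distance between the laws of $u+z$ and $v+z$ is at most $\sqrt{\beta n}\,|u-v|$, which gives the third condition.

### Convex solves

Suppose that $Q\succ0$ is known, $aQ\preceq P\preceq bQ$ with $a>0$, and $R$ is convex and minimized at $0$. Let $U(\Xi)$ minimize

$$F(U)=\tfrac12\langle U,PU\rangle-\langle\Xi,U\rangle+R(U).$$

Then $U(0)=0$, and $U(\cdot)$ is $1/a$-Lipschitz from $|\cdot|_{Q^{-1}}$ to $|\cdot|_Q$. Started at $0$, the accelerated proximal gradient method in the metric $Q$ has objective error at most $(1-\sqrt{a/b})^t\big(F(0)-\min F+\frac a2|U(\Xi)|_Q^2\big)$ after $t$ steps [20, Theorem 10.42]. The bracket is at most $|\Xi|^2_{Q^{-1}}/a$. Thus $O(\sqrt{b/a}\,\log(2/\theta))$ steps give $\tilde U$ with

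$$|\tilde U-U(\Xi)|_Q\le\theta\,|\Xi|_{Q^{-1}}/a. \tag{5}$$

Each step uses $m$ products. It is a nonexpansive map composed with an extrapolation, so an error grows by at most a factor 3 per step. Hence (5) remains available when products can only be computed to any prescribed accuracy.

In Example A with diagonal $Q$, the proximal step minimizes $\sum_i|U_i-Y_i|^2/(2\mu_i)+\phi(U)$. Its solution is

$$U_i=\frac{2Y_i}{1+\sqrt{1+4\mu_i\sigma|Y_i|}}, \tag{6}$$

where $\sigma=1/\varrho\in(0,1]$ is the root of the increasing function $\sigma^3+\sum_i(\sigma|U_i|)^3-1$. This is the 3-thresholding operator of [1] applied to row lengths, with a separate step size for each row. We count the scalar root as part of the step.

### Negative curvature or a convexifying matrix

**Theorem 4:** Fix a $\beta$-regularizer, $0<\gamma\le1/20$, $0<\nu<1$ and $K\ge1$. Let $A$ be symmetric with $|\langle U,AU\rangle|\le K\|U\|_{\mathcal B}^2$ for all $U$, and put $\Lambda=\log\frac{nm\beta K}{\gamma\nu}$. With probability at least $1-\nu$, using $O(m\sqrt K\gamma^{-5}\Lambda^5)$ products with $A$, one can find either

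(i) $U$ with $\langle U,AU\rangle<-(1-3\gamma)\|U\|_{\mathcal B}^2$, or

(ii) $M\in(1+8\gamma)\beta\mathcal B$ with $0\preceq A+M\preceq\frac{32K}\gamma M$ and $M\succeq\frac{\gamma}{48Kn}I$.

We first assume that a *majorant* $M_*\in\beta K\mathcal B$ with $\pm A\preceq M_*$ is known. Step 6 of the proof removes this assumption.

> **Algorithm 2.** Let $k$ be the least odd integer above a large absolute multiple of $\Lambda$. Set
> $$\lambda=\frac{\gamma^3}9,\quad h=\frac{(1-3\gamma)\lambda}k,\quad T=\Big\lceil\log_{1+h}\frac{3K}\gamma\Big\rceil,\quad\eta=\frac\gamma{4\beta^2n^2K},\quad M_0=2M_*+\frac In.$$
> For $t=0,\dots,T-1$:
>
> 1. Set $Q=M_t/(1+h)$ and $P=A+Q$.
> 2. Draw a standard Gaussian $Z\in\mathbb R^{n\times m}$. Define $\Xi=(QP^{-1})^{(k-1)/2}Q^{1/2}Z$, and let $U$ minimize $\frac12\langle U,PU\rangle-\langle\Xi,U\rangle+\lambda\phi(U)$. Compute $\tilde U$ with $|\tilde U-U|\le\eta$.
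> 3. Evaluate $\langle\tilde U,A\tilde U\rangle$ with error at most $\gamma\|\tilde U\|^2_{\mathcal B}$. If the result is below $-(1-2\gamma)\|\tilde U\|_{\mathcal B}^2$, return $\tilde U$.
> 4. Set $M_{t+1}=Q+D$, where $D=\frac\lambda{(1-\gamma)k}\big(B(\tilde U)+\frac\gamma nI\big)$.
>
> Return $M_T$.

*Fig. 2. Computing negative curvature or a convexifying matrix.*

**Proof.** An array returned in line 3 satisfies (i). It remains to control $M_t$. Let $w_i$ be the eigenvalues of $(A+M_t)^{-1}M_t$, and put $\Phi_t=\sum_iw_i^k$. Since $A\succeq-M_0/2$, we have $\Phi_0\le n\gamma^{-k}$.

Condition on the past, and suppose that $A+M_t\succ0$ and $\Phi_t\le(2/\gamma)^k$. Let $\mathcal G$ be the event that line 3 does not return. We prove that

$$\mathbb E[\Phi_{t+1}\mathbf 1_{\mathcal G}]\le\Phi_t+2n\gamma^{-k}. \tag{7}$$

*Step 1: the effect of shrinking.* The eigenvalues of $Q^{-1}P$ are

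$$1/\hat w_i=(1+h)/w_i-h\ge1/w_i-h\ge\gamma/3.$$

Thus $P\succ0$ and $W=Q^{1/2}P^{-1}Q^{1/2}\preceq(3/\gamma)I$. Also $w_i^k\ge\hat w_i^k(1+h\hat w_i)^{-k}\ge\hat w_i^k(1-kh\hat w_i)$. With $F=\operatorname{tr}W^k$ and $G=\operatorname{tr}W^{k+1}$, we obtain

$$\Phi_t\ge F-(1-3\gamma)\lambda G,\qquad G\le3F/\gamma,\qquad F\le\gamma G+n\gamma^{-k}. \tag{8}$$

The last inequality follows by splitting the eigenvalues at $1/\gamma$.

*Step 2: the effect of the update.* Let $S=\nabla^2\phi(U)$, taken at the exact minimizer. By (4) and the choice of $\eta$, we have $(1-\gamma)D\succeq\lambda\bar S/k$. For $w\ge1/\gamma$, the inequality $x^\top(Q+D)x\ge w\,x^\top(P+D)x$ therefore implies $x^\top Qx\ge w\,x^\top(P+\lambda\bar S/k)x$. Since $A+M_{t+1}=P+D\succ0$, the Courant–Fischer theorem gives

$$\Phi_{t+1}\le n\gamma^{-k}+\operatorname{tr}\big[W^{1/2}(I+X/k)^{-1}W^{1/2}\big]^k,$$

where $X=\lambda W^{1/2}Q^{-1/2}\bar SQ^{-1/2}W^{1/2}\succeq0$.

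The Lieb–Thirring inequality [21] states that $\operatorname{tr}(W^{1/2}EW^{1/2})^k\le\operatorname{tr}(W^kE^k)$ for $W,E\succeq0$. Together with $(I+X/k)^{-k}\preceq(I+X)^{-1}$, it yields

$$\Phi_{t+1}\le n\gamma^{-k}+Y,\qquad Y=\operatorname{tr}\big[\Sigma(P+\lambda\bar S)^{-1}\big]\le F, \tag{9}$$

where $\Sigma=Q^{1/2}W^{k-1}Q^{1/2}$.

*Step 3: Gaussian integration by parts.* We have $\Xi=Q^{1/2}W^{(k-1)/2}Z$, so the columns of $\Xi$ are independent with law $\mathcal N(0,\Sigma)$. The minimizer satisfies

$$\Xi=PU+\lambda\nabla\phi(U). \tag{10}$$

Hence $U$ is a $C^1$ function of $\Xi$, with bounded Jacobian $J=(I_m\otimes P+\lambda S)^{-1}$. Integration by parts gives $\mathbb E\langle\Xi,U\rangle=\mathbb E\sum_a\operatorname{tr}(\Sigma J_{aa})$. By the Schur complement formula, $J_{aa}\succeq(P+\lambda S_{aa})^{-1}$. Operator convexity of the inverse then gives

$$m\,\mathbb EY\le\mathbb E\langle\Xi,U\rangle. \tag{11}$$

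*Step 4: using the curvature test.* Put $\chi_j=\langle Z,W^jZ\rangle$. For any $E\succ0$, Young's inequality shows that $\langle\Xi,U\rangle\ge|U|_E^2-e$ implies $\langle\Xi,U\rangle\le|\Xi|^2_{E^{-1}}+e$. Since $\langle\nabla\phi(U),U\rangle\ge0$, equation (10) therefore always gives $\langle\Xi,U\rangle\le\chi_k$.

On $\mathcal G$ we have $\langle\tilde U,A\tilde U\rangle\ge-(1-\gamma)\|\tilde U\|_{\mathcal B}^2$. The majorant gives $|\langle V,AV'\rangle|\le\beta K\|V\|_{\mathcal B}\|V'\|_{\mathcal B}$. As $4\beta K\eta\le\gamma$,

$$\langle U,AU\rangle\ge-(1-\gamma)\|U\|_{\mathcal B}^2-2\beta K(2\eta\|U\|_{\mathcal B}+\eta^2)\ge-\|U\|_{\mathcal B}^2-1.$$

By (4) and (10), $\langle\Xi,U\rangle\ge|U|^2_E-2\lambda$ with $E=P-\lambda A=(1-\lambda)P+\lambda Q$. So on $\mathcal G$,

$$\langle\Xi,U\rangle\le\big\langle Z,W^k(I+\lambda(W-I))^{-1}Z\big\rangle+2\lambda.$$

For $0<w\le3/\gamma$ we have $(1+\lambda(w-1))^{-1}\le1+2\lambda-\lambda w$, because $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. In all cases, then,

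$$\langle\Xi,U\rangle\le(1+2\lambda)\chi_k-\lambda\chi_{k+1}\mathbf 1_{\mathcal G}+2\lambda.$$

Let $p=1-\Pr(\mathcal G)$. We have $\mathbb E\chi_k=mF$, $\mathbb E\chi_{k+1}=mG$ and $\mathbb E\chi_{k+1}^2\le3(mG)^2$. By Cauchy–Schwarz and (11),

$$\mathbb EY\le(1+2\lambda)F-\lambda(1-\sqrt{3p})G+2\lambda.$$

If $p\le\gamma^2/3$, this is at most $\Phi_t+n\gamma^{-k}$ by (8). If $p>\gamma^2/3$, then (8) and (9) give

$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le(1-\gamma^2/3)F\le F-\lambda G\le\Phi_t.$$

In both cases (7) follows from (9).

*Step 5: output and cost.* Set the potential to zero once line 3 returns, and freeze it if it exceeds $(2/\gamma)^k$. By (7) and Markov's inequality, the latter happens with probability at most $(2T+1)n2^{-k}$. Since $T=O(k\gamma^{-3}\Lambda)$, our choice of $k$ makes this at most $\nu/2$.

Otherwise, if the loop finishes, $A+M_T\succ0$. Summing the geometric series of updates gives

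$$M_T\in\Big[\gamma+\frac{(1+h)(1+\gamma)}{(1-\gamma)(1-3\gamma)}\Big]\beta\mathcal B\subseteq(1+8\gamma)\beta\mathcal B.$$

Every $Q$ dominates $\frac\gamma{6K}M_0$. Hence $Q\succeq\frac\gamma{6Kn}I$ and $A+Q\preceq\frac{4K}\gamma Q$, and the same bounds hold for $M_T$.

Line 2 is a chain of $(k+1)/2$ convex solves with $a=\gamma/3$ and $b=4K/\gamma$. All but the last have $R=0$. By (5) and the Lipschitz property, the final error in $|\cdot|_Q$ is at most $\theta(6/\gamma)^k|Z|$. We choose $\theta$ after drawing $Z$, so that accuracy $\eta$ is always met.

With probability at least $1-\nu/2$, all draws satisfy $|Z|^2\le2nmT/\nu$. Then $\log(1/\theta)=O(\Lambda\log(1/\gamma))$ suffices, and the total is $O(m\sqrt K\gamma^{-5}\Lambda^4)$ products. A run exceeding this budget is aborted.

*Step 6: finding a majorant.* Start with $M_*=KI\in\beta K'\mathcal B$, where $K'=nK$. While $K'\ge8K$, run Algorithm 2 on both matrices $\pm6A/K'$, with majorant $6M_*/K'$, parameter $6$ in place of $K$, and $\gamma=1/20$.

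Outcome (i) is impossible, since $6K/K'\le3/4$. The two runs return $M_\pm\in1.4\beta\mathcal B$, and $K'(M_++M_-)/6$ is a majorant of $A$ in $\frac12\beta K'\mathcal B$. So we may halve $K'$. After $O(\log 2n)$ rounds we have a majorant in $8\beta K\mathcal B$. A final run with $8K$ in place of $K$ proves the theorem, once $\nu$ is divided among the runs. ∎

### Proof of Theorem 1

It suffices to obtain $\alpha=\pi/8-O(\gamma)$ for small $\gamma$ with $m=1/\gamma$ an integer. We use Example A, so $\beta=1+\gamma$. After rescaling $s$, assume $\omega=2$. For a standard Gaussian vector $z$,

$$\mathbb E\|Uz\|_3^3=\sqrt{8/\pi}\,\|U\|_{\mathcal B}^3. \tag{12}$$

In particular $|\langle U,AU\rangle|=|\mathbb E(Uz)^\top AUz|\le2\|A\|\,\|U\|^2_{\mathcal B}$, so Theorem 4 applies to any symmetric $A$ with a known bound on $\|A\|$.

*Step 1: witnesses.* For $j=1,\dots,m$, put $\tau_j=j\gamma$ and $d_j=(1-\tau_j^3)/3+2\gamma$. Apply Theorem 4 to

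$$A_j=\frac{1-3\gamma}{\tau_j}\Big(H-\frac{gg^\top}{d_j}\Big).$$

Outcome (ii) implies that for all $s$, with $\tau'=(1+O(\gamma))\tau_j$,

$$C(s)\ge g^\top s+\frac{(g^\top s)^2}{2d_j}-\frac{\tau'}2\|s\|_3^2+\frac13\|s\|_3^3\ge-\frac{d_j}2-\frac{\tau'^3}6\ge-\frac{1+c_0\gamma}6,$$

where $c_0$ is an absolute constant. Suppose for now that

$$1+c_0\gamma<6|C^*|\le(1+c_0\gamma)(1+\gamma)\le2. \tag{13}$$

Then every call returns an array $U_j$. Define

$$v_j=-U_j^\top g/d_j,\qquad a_j=|v_j|^2,\qquad b_j=\|U_j\|_{\mathcal B}^2>0,\qquad q_j=2g^\top U_jv_j+\langle U_j,HU_j\rangle.$$

Outcome (i) says that $q_j+d_ja_j+\tau_jb_j<0$.

*Step 2: mixing.* Let $(q,a,b)=\sum_jc_j(q_j,a_j,b_j)$ with $c_j\ge0$ and $a\le1$. Place the arrays $\sqrt{c_j}U_j$ side by side to form $U$. Then $\|U\|_{\mathcal B}^2\le b$, and by Cauchy–Schwarz,

$$\mathcal R(U):=-|U^\top g|+\tfrac12\langle U,HU\rangle+\tfrac13\|U\|_{\mathcal B}^3\le\tfrac12q+\tfrac13b^{3/2}.$$

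At most two witnesses suffice to obtain $\mathcal R(U)\le-1/6$.

- If $b_1\le\tau_1^2a_1$, scale the first witness to $a=1$. Then $\mathcal R\le-d_1/2+\gamma^3/3\le-1/6$.
- If $b_m>a_m$, scale the last witness to $b=1$. Then $a<1$ and $q\le-1$, so $\mathcal R\le-1/6$.
- Otherwise some $j$ has $b_j>\tau_j^2a_j$ and $b_{j+1}\le\tau_{j+1}^2a_{j+1}$. By continuity, a combination of these two witnesses has $a=1$ and $b=r^2$ with $r\in[\tau_j,\tau_{j+1}]$. It satisfies $q\le-d_{j+1}-\tau_jr^2$. Since $\tau_{j+1}^3\le r^3+3\gamma$ and $\tau_jr^2\ge r^3-\gamma$, we again get $\mathcal R\le-1/6$.

*Step 3: rounding.* Take $s=\pm\sqrt{\pi/8}\,Uz$, with the sign chosen so that $g^\top s\le0$. We have $\mathbb E|g^\top Uz|=\sqrt{2/\pi}\,|U^\top g|$ and $\sqrt{2/\pi}\ge\sqrt{\pi/8}$. With (12), this gives

$$\mathbb EC(s)\le\frac\pi8\mathcal R(U)\le-\frac\pi{48}.$$

By (13), $C\ge-1/3$. Markov's inequality shows that $C(s)\le-\pi/48+\gamma$ with probability at least $\gamma$. Except with probability $\nu/2$, the best of $O(\gamma^{-1}\log(1/\nu))$ samples therefore satisfies $C(s)\le(\pi/8-O(\gamma))C^*$.

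*Step 4: the unknown scale.* If $|C^*|\le\delta$, the point $s=0$ satisfies (2). Otherwise, apply Steps 1–3 to the models $C(\theta s)/\theta^3$, whose data are $g'=g/\theta^2$, $H'=H/\theta$ and $L'=L/\theta$. Use the values

$$\theta^3=\delta(1+\gamma)^i\le6\big(\|g\|_{3/2}^{3/2}+L^3\big),\qquad i=0,1,\dots$$

Skip any scale at which outcome (ii) occurs. Since $|C^*|\le\|g\|_{3/2}^{3/2}+L^3$, one of the scaled models satisfies (13).

For that model, a steepest descent step of length $(1+L')^{-1/2}$ shows that $\|g'\|_{3/2}^2\le4(1+L')$. We discard in advance every scale that violates this inequality. A retained $\theta\ge L$ has $\|g\|_{3/2}^2\le8\theta^4$. So the retained scales lie in $[\delta^{1/3},L]$ or in one interval of bounded ratio, and there are $O(\gamma^{-1}\log2K)$ of them.

Each scale requires $1/\gamma$ calls to Theorem 4, with $\|A_j\|=O(K/\gamma^2)$. Each call costs $O(\sqrt K\gamma^{-7}\Lambda^5)$ products. Divide the remaining failure probability among the calls, and return the best candidate, including $0$. ∎

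### Proof of Theorem 3

Use Example B, or Example A with $m=1$ for $\ell_3$. In both cases $\|M\|\le1$ for $M\in\mathcal B$. The quotient $(\nabla f(x+\sigma v)-\nabla f(x))/\sigma$ approximates $Hv$ within $L_2\sigma\|v\|^2/2$. So one gradient evaluation gives a product to any prescribed accuracy, which is all that Algorithm 2 requires.

In line 2 of Algorithm 1, Taylor's formula shows that $f$ decreases by at least $0.425\,\tau r^2-L_2r^3/6\ge L_2r^3/4$.

In line 3, put $D=\tau M$. Then $\|D\|\le1.4\beta\tau$ and $D\preceq H+2D\preceq641KD$. The exact minimizer $s$ satisfies $g+(H+2D)s+\frac{L_2}2\|s\|^2y=0$, where $\|y\|_*\le1$ and $y^\top s=\|s\|$. Multiplying by $s$ gives $g^\top s+\frac12s^\top Hs\le-\frac{L_2}2\|s\|^3$. Hence

$$f(x+s)\le f(x)-\tfrac{L_2}3\|s\|^3,\qquad\|\nabla f(x+s)\|_*\le2.8\beta\tau\|s\|+L_2\|s\|^2. \tag{14}$$

Let $e=r/(50\beta K)$. If $\|\tilde s\|>2r$, then $\|s\|\ge r$. Replacing $s$ by $\tilde s$ raises $f$ by at most $4\beta L_2\|s\|^2e+L_1e^2/2\le L_2\|s\|^3/12$. The decrease is again at least $L_2r^3/4$, so there are at most $N$ iterations.

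If $\|\tilde s\|\le2r$, then $\|s\|\le3r$, and (14) gives $\|\nabla f(x+\tilde s)\|_*\le18\beta\tau^2/L_2\le\varepsilon$. Also,

$$u^\top\nabla^2f(x+\tilde s)u\ge-(1.4\beta\tau+2\tau)\|u\|^2\ge-\varepsilon_H\|u\|^2.$$

Finally, $\|g\|_*^2\le2L_1\Delta$ and $D\succeq\tau I/(960Kn)$. By (5), line 3 takes $O(\sqrt K\log(2n\beta KN))$ products. Calling Theorem 4 with failure probability $\nu/N$ completes the proof. ∎

## 4. Lower bounds

We prove Theorem 2 with $g=0$ and $\omega=2$. On the line through $u\ne0$,

$$\min_{t\in\mathbb R}C(tu)=-\tfrac16\max\{\kappa(u),0\}^3,\qquad\kappa(u)=-\frac{u^\top Hu}{\|u\|_3^2}. \tag{15}$$

In both parts, $H$ is a known linear combination of $I$ and $X^\top X$ for a random $N\times n$ matrix $X$. By averaging, it suffices to treat deterministic algorithms. We may assume that the $t$ queries $v_1,\dots,v_t$ are orthonormal, and that the output lies in the span of $v_1,\dots,v_{t+1}$. Here $v_{t+1}$ is one more orthonormal vector determined by the replies.

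Let $y_1,y_2,\dots$ be the Gram–Schmidt orthonormalization of $Xv_1,Xv_2,\dots$. Let $\mathcal F_j$ be generated by $Xv_i$ and $X^\top y_i$ for $i\le j$. It determines the first $j$ replies, and hence $v_{j+1}$.

If $X$ is standard Gaussian, then given $\mathcal F_j$ its block from $\{v_1,\dots,v_j\}^\perp$ to $\{y_1,\dots,y_j\}^\perp$ is still standard Gaussian. Indeed, in bases chosen from the past, each query exposes one column and then one row of the remaining block.

### Proof of Theorem 2(a)

Fix a small $\gamma>0$ and put

$$\xi=\gamma^2/6,\qquad\rho=\xi^2/8,\qquad\eta=\gamma\xi^2/16,\qquad N=\lfloor(1-\rho)n\rfloor.$$

Let $X_0$ be standard Gaussian, and let $w$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. Define

$$X=X_0\big(I-(1-\sqrt\eta)ww^\top\big),\qquad H=\frac{16}{\xi^2n}X^\top X-I.$$

With probability $1-o(1)$, we have $|X_0w|\le\sqrt n$ and $X_0$ has spectral norm at most $3\sqrt n$. Then $L=144\xi^{-2}n^{1/3}$ is a valid bound. Also $w^\top Hw\le\gamma-1$ and $\|w\|_3^2=n^{-1/3}$, so

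$$C^*\le-(1-\gamma)^3n/6. \tag{16}$$

*Step 1: the planted vector stays hidden.* Put $a_j=\sum_{i\le j}(v_i^\top w)^2$. Given $w$, the density of $X$ with respect to the standard Gaussian law $\mathbb P_0$ is

$$\mathcal L_w=\eta^{-N/2}\exp\big(-\tfrac12(\eta^{-1}-1)|Xw|^2\big).$$

Under $\mathbb P_0$ and given $\mathcal F_j$, the component of $Xw$ orthogonal to $y_1,\dots,y_j$ has law $\mathcal N(0,(1-a_j)I_{N-j})$. Dropping the other component from the exponent gives

$$\mathbb E_0[\mathcal L_w\mid\mathcal F_j]\le\eta^{-j/2}\big(1-(1-\eta)a_j\big)^{-(N-j)/2}.$$

When $a_j\le\rho/2$, this is at most $\eta^{-j/2}(1-\rho/2)^{-N/2}\le\eta^{-j/2}e^{(1-\rho/2)\rho n/4}$.

Under $\mathbb P_0$, the matrix $V=[v_1,\dots,v_{j+1}]$ is independent of $w$. For $0<b<1$ and standard Gaussian $z$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E_we^{bna_{j+1}/2}=\mathbb E_z\mathbb E_we^{\sqrt{bn}\,w^\top Vz}\le\mathbb E_ze^{b|z|^2/2}=(1-b)^{-(j+1)/2}.$$

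Take $b=1-\rho/4$. For fixed $w$, the event $a_j\le\rho/2<a_{j+1}$ belongs to $\mathcal F_j$. A change of measure and Markov's inequality show that, in the planted model,

$$\Pr(a_j\le\rho/2<a_{j+1})\le\Big(\frac4{\rho\eta}\Big)^{(j+1)/2}e^{-\rho^2n/16}.$$

Sum over $0\le j\le t\le cn$, with $c$ small. With probability $1-o(1)$, the output satisfies

$$|w^\top s|\le\sqrt{\rho/2}\,|s|=\xi|s|/4. \tag{17}$$

*Step 2: other directions lose the Gaussian factor.* Let $\mu=(8/\pi)^{1/6}$ and

$$\mathcal S=\{u:|u|=1,\ n^{1/6}\|u\|_3\le(1-\gamma)\mu\}.$$

Let $z\sim\mathcal N(0,I_n)$ and $z'_i=z_i|z_i|$. A unit vector $u$ with $u^\top z\ge(1-\xi)|z|$ is within $\sqrt{2\xi}$ of $z/|z|$. By Hölder's inequality and the law of large numbers, with probability $1-o(1)$ every such $u$ satisfies

$$\|u\|_3\ge\frac{\|z\|_3^3/|z|-\sqrt{2\xi}\,|z'|}{\|z'\|_{3/2}}=n^{-1/6}\big(\mu-\gamma\mu^{-2}+o(1)\big).$$

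As $\mu>1$, no such $u$ lies in $\mathcal S$. Hence $\mathbb E\max_{u\in\mathcal S}u^\top z\le(1-\xi+o(1))\sqrt n$.

Gordon's inequality [22] states that, for a closed subset $\mathcal S$ of the unit sphere,

$$\mathbb E\min_{u\in\mathcal S}|X_0u|\ge\sqrt{N-1}-\mathbb E\max_{u\in\mathcal S}u^\top z.$$

The right side is at least $(\xi-\rho-o(1))\sqrt n$, and the minimum is a 1-Lipschitz function of $X_0$. By Gaussian concentration, it is at least $\xi\sqrt n/2$ with probability $1-o(1)$.

Suppose that $s\ne0$, and let $u=s/|s|$. If $u\in\mathcal S$, then (17) gives

$$|Xu|\ge|X_0u|-|w^\top u|\,|X_0w|\ge\xi\sqrt n/4,$$

so $\kappa(u)\le0$. If $u\notin\mathcal S$, then $H\succeq-I$ gives $\kappa(u)\le n^{1/3}(1-\gamma)^{-2}\mu^{-2}$. By (15), in every case

$$C(s)\ge-\frac\pi8(1-\gamma)^{-6}\,\frac n6.$$

Take $\delta=\gamma n$, so that $K$ depends only on $\gamma$. Comparing with (16), we see that (2) fails once $\alpha(1-\gamma)^3-6\gamma>\frac\pi8(1-\gamma)^{-6}$. This holds for small $\gamma$. ∎

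### Proof of Theorem 2(b)

Let $t=\lfloor c\sqrt{K_0}\rfloor$ with $c\le1$, so that $t\le n^{1/6}$. Let $X$ be standard Gaussian with $N=n-1$, and put

$$H=X^\top X/n-I/(4t^2).$$

A unit vector in $\ker X$ has a uniformly random direction. So with probability $1-o(1)$ it satisfies $\|u\|_3^2\le2n^{-1/3}$, and $L=9n^{1/3}$ is a valid bound. By (15), $C^*\le-n/(3072t^6)$.

Let $V=[v_1,\dots,v_{t+1}]$ and $R=(y_i^\top Xv_j)_{i,j\le t+1}$, so that $|XVa|=|Ra|$ for all $a$. Let $z_j$ be the component of $X^\top y_j$ orthogonal to $v_1,\dots,v_j$, and put $Z=[z_1,\dots,z_{t+1}]$. Then $R=D+Z^\top V$, where $D$ is diagonal and $Z^\top V$ is strictly upper triangular.

Conditionally on what was exposed before them, $D_{jj}^2$ has law $\chi^2_{n-j}$, and $z_j$ is standard Gaussian in a subspace of dimension $n-j$. With probability $1-o(1)$, all entries of $D^2-nI$ and $Z^\top Z-nI$ are therefore at most $n^{0.55}$ in absolute value.

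The nilpotent matrix $D^{-1}Z^\top V$ then has spectral norm at most $1+o(1/t)$. Its Neumann series has $t+1$ terms, so $R^{-1}$ has spectral norm at most $2t/\sqrt n$. Hence the output satisfies $s^\top Hs\ge0$, and $C(s)\ge0$.

With $\delta=\alpha n/(4000t^6)$, condition (2) fails. The instance has $K=1+90\alpha^{-1/3}t^2$, which is at most $K_0$ for small $c$ and large $K_0$. ∎

## 5. Conclusion

With Hessian-vector access, the separable regularizer costs exactly a factor $8/\pi$ in guaranteed model decrease. Any fixed fraction below $\pi/8$ of the global decrease is available, up to an additive tolerance, at the Krylov cost $\sqrt K$ times logarithms. Any larger fraction requires $\Omega(n)$ products in the worst case. The same solver gives second-order stationarity in $\ell_3$ and other 2-smooth norms with polylogarithmic dependence on the dimension. The powers of $1/\gamma$ and of the logarithm have not been optimized, and we make no claim about practical running time.
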